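# Hybrid Splitting with Monotone Activations: Sharp First-Order Error Estimates for PottsMGNet and Related Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tai, Liu and Chan derived the encoder-decoder network PottsMGNet from a hybrid operator-splitting scheme. They proved first-order accuracy for linear, symmetric positive definite operators, which leaves out both the activation functions and pooling. We prove first-order convergence in the maximum norm on any acyclic network of averaging connections with Lipschitz layer operators. The activations are exact resolvents built from arbitrary maximal monotone graphs, possibly singular or multivalued, acting along finitely many directions. We assume that the graphs have bounded selections at the initial state, that the step is small relative to the Lipschitz constants, and that the controls are time-averaged or Lipschitz in time. The error constant does not otherwise depend on the graphs. For PottsMGNet with bounded layer norms, it is independent of the widths and stays bounded as the entropy parameter tends to zero. With average or max pooling and spatially Lipschitz data, the error is $O(\Delta t+h)$, where $h$ is the coarsest mesh size. Lower bounds show that the order is optimal, and that neither the term $h$ nor the restriction to finitely many directions can be removed.

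**Key words:** operator splitting, maximal monotone graph, error estimate, Potts model, encoder-decoder network

## 1 Introduction

Encoder-decoder networks such as UNet [14], UNet++ [21] and SegNet [1] are standard tools for image segmentation. Tai, Liu and Chan [18] explained their architecture by discretizing a controlled gradient flow of the Potts model. In their PottsMGNet, layers are sequential splitting steps, channels are parallel splitting steps in the sense of [11], and skip pathways are relaxations. Activations are resolvents, a viewpoint also developed in [6]. The construction has since been applied to UNet [19] and to general variational models [20].

This explanation relies on the network approximating the flow. The theorems in [18, Appendix D] give an $O(\Delta t)$ error for linear, symmetric positive definite operators with Lipschitz coefficients, without grid transfers. The closest later result is due to Chen, He and Tai [5]. They prove first order for four feedforward and residual schemes in finite dimensions, with a globally Lipschitz dissipative nonlinearity and coefficients that are Lipschitz in time. For three of these schemes they also treat the nonlinearity $-\log z$.

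Nonsmooth monotone problems have their own literature. Without splitting, the implicit Euler method is of first order for subgradient flows in Hilbert spaces [15, 13]. For one maximal monotone term plus a Lipschitz term, Bastien and Schatzman [2] obtain order $1/2$ in general and order one for a normal cone. Convergence of sequential and parallel splittings is proved for degenerate parabolic problems in [8]. We know of no earlier first-order estimate for hybrid splitting with arbitrary monotone graphs, or with pooling.

The difficulty is that the local error can be of order $\Delta t$, already for ReLU, so local errors cannot be summed. We show instead that once the error exceeds a threshold of order $\Delta t$, no activation can increase it in a suitable norm. For exact resolvents, Lipschitz layer operators and an explicit step restriction, this gives the following results.

- We bound the error on any acyclic averaging network, with different maximal monotone graphs at different nodes, acting along finitely many directions (Theorem 1). The bound is of first order if the graphs have bounded selections at the initial state and the data are discretized to first order (Theorem 2).
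- For PottsMGNet without pooling and with time-averaged controls, we give an explicit constant that depends on the widths only through the layer norms. Arbitrary initial data in $[0,1]$ cost at most a logarithm (Theorem 3).
- With pooling, the bound gains a term proportional to the coarsest mesh size for spatially Lipschitz data, and this term is unavoidable (Theorem 4). For average pooling and initial data of bounded entropy gradient, a coarse-grid correction gives first-order convergence to a multiscale equation on the finest grid (Theorem 5).
- The order, the scalar constant of Theorem 1, the logarithm and the finiteness of the set of directions are all sharp (Theorem 6).

Several ideas come from earlier work. Our description of a network follows the Shu–Osher form of a Runge–Kutta method [17]. Threshold arguments for componentwise monotone inclusions appear in the analysis of the explicit Euler method [10]. The norm in Lemma A.1 is the device of Dupuis and Ishii [7] for the polyhedral Skorokhod problem; see also [9]. Related boundedness results are known for products of projections [12] and for piecewise constant subgradient flows [16].

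Section 2 states the evolution problem and Section 3 the scheme. Section 4 contains the general estimates, which Section 5 applies to existing networks. Section 6 discusses sharpness and Section 7 concludes. The proofs are in the appendix.

**Notation:** The Euclidean norm is $|\cdot|$. For a Borel set $\Omega\subset\mathbb R^d$, possibly finite, $\mathcal X$ is the space of bounded Borel maps $\Omega\to\mathbb R^K$, with $\|y\|=\sup_x|y(x)|$. We put $\Delta t=T/N$, $t^n=n\Delta t$ and $I_n=[t^n,t^{n+1}]$. The mean over $s\in I_n$ is $\langle\cdot\rangle_n$. The normal cone of a closed interval $C$ is $\partial\iota_C$.

## 2 An initial value problem with monotone terms

Fix a nonempty finite set $\mathcal A=\{a_i\}$ of unit vectors in $\mathbb R^K$. For $v=1,\dots,V$, let $\beta_{v,i}$ be maximal monotone graphs in $\mathbb R\times\mathbb R$, possibly zero, and set
$$S_v(z)=\sum_i\beta_{v,i}(a_i\cdot z)\,a_i .$$
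When $K=1$, $S_v$ can be any maximal monotone graph. Examples are $\partial\iota_{[0,\infty)}$, whose resolvent is ReLU, and the Potts term $\varepsilon\ln\frac{z}{1-z}$. The $K$-phase Potts model uses $\varepsilon(1+\ln z_k)$ along the coordinate directions and the constraint $\sum_kz_k=1$ along one more direction.

We consider
$$u_t+\sum_{v=1}^VS_v(u)\ni F(t;u):=\sum_{v=1}^VF_v(t;u),\qquad u(0)=u_0\in\mathcal X, \tag{1}$$
where $S_v$ acts pointwise. The layer operator $F_v(t;y_0,\dots,y_v)\in\mathcal X$ may be nonlinear and nonlocal, and $F_v(t;u)$ means $F_v(t;u,\dots,u)$. We assume throughout that $F_v$ is $L_v$-Lipschitz with respect to $\max_w\|y_w\|$. For fixed arguments it is bounded and strongly measurable in $t$. Put $L=\sum_vL_v$.

A *solution* is a function $u\in C([0,T];\mathcal X)$ with the following property. For every $x$ there are multipliers $\xi_{v,i}(x,\cdot)\in L^1(0,T)$ such that $\xi_{v,i}\in\beta_{v,i}(a_i\cdot u)$ for almost every $t$, and
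$$u(x,t)=u_0(x)+\int_0^t\sum_vr_v(x,s)\,ds,\qquad r_v=F_v(s;u(s))-\sum_i\xi_{v,i}a_i. \tag{2}$$

## 3 A hybrid splitting scheme on a general network

### 3.1 Networks and step sizes

A *network* consists of nodes $0,\dots,V$ and weights $p_{vw}\ge0$ for $w<v$, with $\sum_{w<v}p_{vw}=1$ for each $v\ge1$. Consider the random walk that jumps from $v$ to $w$ with probability $p_{vw}$ until it reaches $0$. Let $\pi_{vw}$ be the probability that the walk started at $v$ visits $w$, so $\pi_{vv}=1$. We assume $\pi_w:=\pi_{Vw}>0$ for all $w$ and define
$$\tau_v=\Delta t/\pi_v .$$

Induction on $v$ gives
$$g_v\le\sum_{w<v}p_{vw}g_w+c_v\ \text{ for all }v\ge1\quad\Longrightarrow\quad g_v\le g_0+\sum_{w=1}^v\pi_{vw}c_w. \tag{3}$$
The same holds with equalities for vectors. For nonnegative $m=(m_1,\dots,m_V)$ define
$$|m|_\pi=\max_v\sum_{w=1}^v\frac{\pi_{vw}}{\pi_w}m_w .$$
Taking $v=V$ shows $\sum_wm_w\le|m|_\pi$. If the nodes are grouped into layers and a walk meets each layer at most once, then
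$$|m|_\pi\le\sum_{\text{layers}}\ \max_{w\in\text{layer}}\frac{m_w}{\pi_w}. \tag{4}$$

### 3.2 The scheme

Fix a partition of $\Omega$ into cells, and write $x\sim x'$ for points in the same cell. A *transfer operator* is a map $P:\mathcal X\to\mathcal X$ such that $(Py)(x)$ lies in the closed convex hull of $\{y(x'):x'\sim x\}$. Average pooling inside cells is an example, and so is max pooling when $K=1$. Without pooling, the cells are single points and $P$ is the identity.

Let $P_v$ be transfer operators. Let $F_v^n(y_0,\dots,y_v)$ be $L_v$-Lipschitz maps into $\mathcal X$ that approximate $F_v$ on $I_n$.

> **Algorithm 1: Hybrid splitting on a network**
>
> **Data:** $u^n\in\mathcal X$. Set $y_0=u^n$.
>
> **For** $v=1,\dots,V$, solve
> $$\frac{y_v-P_v\big(\sum_{w<v}p_{vw}y_w\big)}{\tau_v}+S_v(y_v)\ni F_v^n(y_0,\dots,y_v). \tag{5}$$
>
> **Result:** $u^{n+1}=y_V$.

### 3.3 The V-cycle

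The encoder of [18] has $\ell_j$ layers of $c_j$ nodes on each level $j=1,\dots,J$. The decoder has the same layers on levels $J-1,\dots,1$, and it is followed by one output node on level 1.

Let $\bar y^j$ be the mean of the last encoder layer on level $j$. Let $\bar z^j$ be the average of $\bar y^j$ and the mean of the last decoder layer on that level, with $\bar z^J=\bar y^J$. Decoder level $j$ starts from $\bar z^{j+1}$, and the output node starts from $\bar z^1$. Every other node starts from the mean of the preceding layer.

At each skip pathway the walk chooses between encoder and decoder with equal probability. Hence
$$\tau_v=2^{j-1}c_j\Delta t\ \text{ in the encoder},\qquad \tau_v=2^jc_j\Delta t\ \text{ in the decoder}.$$
These are the steps of [18, Algorithm 2]. Letting widths and depths vary gives [18, Algorithm 4]. In its second half we read the factor $2^j$ as $2^{2J-j}$, and we evaluate implicit terms at the channel being computed, as its convergence proof does.

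## 4 Error estimates

Given a solution of (1) and its multipliers, we feed the exact increments into the network:
$$Y_0^n=u(t^n),\qquad Y_v^n=\sum_{w<v}p_{vw}Y_w^n+\tau_v\langle r_v\rangle_n. \tag{6}$$
By (2) and (3), $Y_V^n=u(t^{n+1})$. Define the *stage deviation*
$$\delta=\max_{n,\ 0\le v\le V}\ \sup_{x\in\Omega,\ s\in I_n}|Y_v^n(x)-u(x,s)|.$$
The discretization of the data is measured by
$$\rho_v^n=\sup_{x\sim x'}\big|F_v^n(u(t^n))(x)-\langle F_v(s;u(t^n))\rangle_n(x')\big|,$$
$$\rho=\sup_{x\sim x'}|u^0(x)-u_0(x')|+\Delta t\sum_{n=0}^{N-1}|(\rho^n_v)_v|_\pi .$$
Suppose there is no pooling and $u^0=u_0$. Then time-averaged operators give $\rho=0$. Coefficients that are Lipschitz in time and sampled at $t^n$ or $t^{n+1}$ give $\rho=O(\Delta t)$.

Our main theorem shows that the stage deviation enters the error only once, and does not accumulate over the $N$ steps.

**Theorem 1.** *There is $\theta\in(0,1]$, depending only on $\mathcal A$ and equal to $1$ when $K=1$, with the following property. Let $u$ solve (1), and assume*
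$$7\Delta t\,|(L_v)_v|_\pi\le1. \tag{7}$$
*Then Algorithm 1 is well defined, and*
$$\|u^n-u(t^n)\|\le e^{7Lt^n}\Big(\frac\delta\theta+3\rho\Big),\qquad0\le n\le N. \tag{8}$$

The proof is in Appendix B.1. The next theorem supplies the solution and bounds $\delta$ by the data.

**Theorem 2.** *Suppose there are bounded Borel functions $\alpha_{v,i}$ with $\alpha_{v,i}(x)\in\beta_{v,i}(a_i\cdot u_0(x))$ for all $x$. Put*
$$\alpha=\sum_{v,i}\alpha_{v,i}a_i,\qquad M=\sum_v\sup_t\|F_v(t;u_0)\|+\sum_{v,i}\|\alpha_{v,i}\|.$$

*(i) Problem (1) has a unique solution. Its multipliers can be chosen so that*
$$\sum_{v,i}|\xi_{v,i}-\alpha_{v,i}|\le C_{\mathcal A}\sup_t\|F(t;u(t))-\alpha\|, \tag{9}$$
*where $C_{\mathcal A}$ depends only on $\mathcal A$ and equals $1$ when $K=1$.*

*(ii) Under (7), there is $C$, depending only on $\mathcal A$ and $LT$, such that*
$$\max_n\|u^n-u(t^n)\|\le C\Big(\frac{M\Delta t}{\min_v\pi_v}+\rho\Big). \tag{10}$$

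The proof is in Appendix B.2.

**Remark 1.** Take all graphs to be zero and all $F_v$ to be affine. Then (10) gives both theorems of [18, Appendix D] without symmetry or positivity. Here we read those theorems with bounded operators and time-Lipschitz data, as their Taylor expansions require.

## 5 Relations to existing networks

### 5.1 PottsMGNet

Let $K=1$ and $\Omega\subset\mathbb R^2$. Put $\beta^\varepsilon(z)=\varepsilon\ln\frac z{1-z}$ for $\varepsilon>0$, and $\beta^0=\partial\iota_{[0,1]}$. The controlled Potts flow is
$$u_t+\beta^\varepsilon(u)\ni-\eta G_\sigma*(1-2u)+W(t)*u+b(t),\qquad u(0)=u_0, \tag{11}$$
where $G_\sigma$ is a Gaussian, $\eta\ge0$, and convolutions use zero padding. On the V-cycle, [18] takes
$$S_v=\frac{\pi_v}\kappa\beta^\varepsilon,\qquad\kappa=\sum_{v\ge1}\pi_v,\qquad F_v=\sum_{w<v}A_{vw}(t)*y_w+b_v(t),$$
and adds $-\eta G_\sigma*(1-2y_V)$ at the output node. Here $W=\sum A_{vw}$ and $b=\sum b_v$. We only require the controls $A_{vw}:[0,T]\to L^1(\mathbb R^2)$ and $b_v:[0,T]\to\mathcal X$ to be bounded and strongly measurable.

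Let $D$ be the number of layers, including the output. Define
$$B_v=\sup_t\Big(\sum_w\|A_{vw}(t)\|_{L^1}+\|b_v(t)\|\Big),\qquad B=2\eta+\sum_{\text{layers}}\max_{v\in\text{layer}}\frac{B_v}{\pi_v}.$$
Node $v$ applies the kernels $\Delta t\,A_{vw}/\pi_v$. Thus $B-2\eta$ is the sum of the maximum-norm sizes of the affine layer increments, per unit time. For $\varepsilon>0$ put
$$\Lambda=\min\Big\{\|\beta^\varepsilon(u_0)\|,\ \varepsilon\ln\frac e{\varepsilon\Delta t}\Big\},$$
where the first entry may be infinite. For $\varepsilon=0$ put $\Lambda=\|\beta^0(u_0)\|=0$.

**Theorem 3.** *Let $u_0:\Omega\to[0,1]$ be Borel. Then (11) has a unique solution. Run PottsMGNet from $u^0=u_0$, without pooling and with time-averaged controls. If $7B\Delta t\le1$ and $\varepsilon\Delta t\le1$, then*
$$\max_n\|u^n-u(t^n)\|\le4e^{7BT}\,\frac D\kappa\,(B+\Lambda)\,\Delta t. \tag{12}$$

The proof is in Appendix B.3. The rate is $O(\Delta t)$ if $\varepsilon=0$ or if $u_0$ is bounded away from $0$ and $1$. It is $O(\Delta t\ln(1/\Delta t))$ for all initial data, including binary masks.

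If all $\ell_j$ are equal, then $D/\kappa\le2J-1$, whatever the widths and the depth per level. For the default architecture of [18], $D/\kappa=34/10.125<3.4$, although its largest substep is $4096\,\Delta t$.

**Remark 2.** Estimate (12) also compares the two training problems. Fix the bounds $B_v$ and a loss that is Lipschitz in the maximum norm. Averaging an admissible control gives an admissible network, and every admissible network arises from a piecewise constant control. The infima of the discrete and continuous losses therefore differ by at most the Lipschitz constant times the right side of (12), summed over the training images.

### 5.2 On the effect of pooling

Let $\Omega$ be a rectangle with $J$ nested dyadic grids. Let $\Pi_j$ be averaging onto the piecewise constant functions $\mathcal V^j$ on grid $j$, so that $\mathcal V^1\supset\dots\supset\mathcal V^J$. The cells of Section 3.2 are now those of the coarsest grid. Let $h$ be their diameter, and put $\operatorname{osc}f=\sup_{x\sim x'}|f(x)-f(x')|$.

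The *pooled network* starts from $u^0=\Pi_1u_0$. Values passed to a coarser level undergo average or max pooling. Values passed to a finer level are unchanged as functions, which is piecewise constant upsampling. At a node on level $j(v)$, the operator $F_v$ is replaced by $\widehat F_v$. This operator pools any finer inputs, applies $F_v$, and then applies $\Pi_{j(v)}$. Thus $y_v\in\mathcal V^{j(v)}$. The controls are again averaged in time.

**Theorem 4.** *Let $u_0$ and $\Delta t$ be as in Theorem 3, and let $u^n$ be computed by the pooled network.*

*(i) Suppose $u_0$ is $R$-Lipschitz. Suppose also that $F_v(t;y)$ is $R_v$-Lipschitz in $x$ for all $t$ and all $[0,1]$-valued $y$, with $|(R_v)_v|_\pi\le R$. Then*
$$\max_n\|u^n-u(t^n)\|\le e^{7BT}\Big(4\frac D\kappa(B+\Lambda)\Delta t+3(1+T)(1+BT)Rh\Big).$$

*(ii) Without any spatial regularity,*
$$\|u^N-u(T)\|\ge\tfrac12\Big(\operatorname{osc}u(T)-(1-2^{1-J})^N-2^JB\Delta t\Big).$$

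The proof is in Appendix B.4. The condition on $F_v$ in (i) holds, for some $R$, if the kernels are bounded in $W^{1,1}$ and the biases are uniformly Lipschitz. No relation between $h$ and $\Delta t$ is needed, although pooling occurs in every step. By (ii), refinement in time on fixed grids cannot give convergence to $u(T)$ unless $u(T)$ is constant on the coarsest cells.

The fine scales can be kept by the coarse-grid correction of Brandt's full approximation scheme [3]; the decoder in [20] also reuses the restricted encoder state. The *corrected network* uses average pooling and starts decoder level $j$ from
$$\bar z^{j+1}+\bar y^j-\Pi_{j+1}\bar y^j$$
in place of $\bar z^{j+1}$. Its limit is a multiscale version of (11) on the finest grid:
$$u_t+\sum_v\frac{\pi_v}\kappa\beta^\varepsilon(\Pi_{j(v)}u)\ni\sum_v\widehat F_v\big(t;\Pi_{j(0)}u,\dots,\Pi_{j(v)}u\big),\qquad u(0)=\Pi_1u_0. \tag{13}$$
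Here $j(0)=1$, and the multiplier of node $v$ belongs to $\mathcal V^{j(v)}$.

**Theorem 5.** *Let $u_0:\Omega\to[0,1]$ be Borel with $\|\beta^\varepsilon(u_0)\|<\infty$, and let $7\cdot2^{J-1}B\Delta t\le1$. Then (13) has a unique solution $u$ in $\mathcal V^1$, and the corrected network satisfies*
$$\max_n\|u^n-u(t^n)\|\le C\big(B+\|\beta^\varepsilon(u_0)\|\big)\Delta t,$$
*where $C$ depends only on $J$ and $BT$.*

The proof is in Appendix B.5.

### 5.3 Other networks

Theorems 1 and 2 apply to the connection patterns of SegNet, UNet and UNet++, provided skip pathways are convex combinations and the steps are $\Delta t/\pi_v$. They allow the activations of [19], namely ReLU at hidden nodes and the entropy resolvent at the output. Schemes I–III of [5] are also networks in our sense. Scheme IV of [5] has an inner stage that is not of the form (5).

## 6 On the sharpness of the estimates

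The next theorem gives three lower bounds.

**Theorem 6.**

*(i) Let $K=1$. Take any network and any constants $F_v=f_v$, not all zero, with $\sum_vf_v=0$. One can place ReLU or its mirror image at one node, and the identity elsewhere, so that $u\equiv0$, $L=\rho=0$, $\delta$ is a fixed positive multiple of $\Delta t$, and*
$$\lim_{N\to\infty}|u^N-u(T)|/\delta=1 .$$

*(ii) For any two unit vectors at an angle $\vartheta\in(0,\pi)$, there is a two-node problem using only these directions, with $L=\rho=0$, $M=2$ and $\pi_1=\pi_2=1$, such that*
$$|u^N-u(T)|=\Delta t\,\frac{1-\cos^{2N}\vartheta}{\sin\vartheta}.$$

*(iii) In Theorem 3 take $J=1$, $B=0$, $\varepsilon=1$ and $u_0=0$. There is $c>0$, depending only on $D$, such that for small $\Delta t$*
$$\max_n\|u^n-u(t^n)\|\ge c\,\Delta t\ln(1/\Delta t).$$

The proof is in Appendix B.6. By (i), the order and the coefficient $1$ of $\delta$ in the scalar estimate (8) are optimal on every network with $V\ge2$.

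An infinite set of directions contains pairs at arbitrarily small angles. So by (ii), a set of directions admits a uniform constant in (10) exactly when it is finite. Choosing $\sin^2\vartheta=1/N$ gives an error of at least $(1-e^{-1})T/\sqrt N$.

## 7 Conclusion

Under the conditions of Theorem 2, hybrid splitting keeps its first order for arbitrary monotone graphs acting along finitely many directions. This gives an error estimate for PottsMGNet with its singular nonlinearity, and it identifies the accuracy lost through pooling.

The estimates concern exact resolvents, Lipschitz layer operators and steps satisfying (7). They do not cover the truncated fixed-point activation, the batch normalization or the large time step used in the experiments of [18].

# Appendix

## A Auxiliary results

Put $\mu=\sqrt5/2$. The norm below is of the type introduced in [7], and we include a direct construction.

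**Lemma A.1.** *There are $\theta\in(0,1]$ and a norm $|\cdot|_{\mathcal A}$, with $|z|\le|z|_{\mathcal A}\le\mu|z|$, such that the following holds. Every $z\ne0$ has a vector $\nu$ with $\nu\cdot z=|z|_{\mathcal A}$, with $\nu\cdot z'\le|z'|_{\mathcal A}$ for all $z'$, and with*
$$\nu\cdot a_i\ne0\quad\Longrightarrow\quad\operatorname{sign}(\nu\cdot a_i)\,a_i\cdot z\ge\theta|z|_{\mathcal A}. \tag{14}$$
*For $K=1$ one can take $\theta=1$.*

*Proof.* For $K=1$ use the absolute value and $\nu=\operatorname{sign}z$.

In general, call a subspace a *flat* if it is $\mathbb R^K$ or an intersection of hyperplanes $a_i^\perp$. Let $Q_H$ be the orthogonal projection onto a flat $H$. Let $\gamma\in(0,1]$ be the smallest nonzero value of $|Q_Ha_i|$. Put $q=\gamma^2/5$ and $\omega_d=1-q^d$, and define
$$|z|_{\mathcal A}=\max_{H\ne\{0\}}\frac{|Q_Hz|}{\sqrt{\omega_{\dim H}}}.$$
The norm bounds follow from $4/5\le\omega_d<1$ for $d\ge1$.

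By homogeneity assume $|z|_{\mathcal A}=1$. Then $|Q_{H'}z|^2\le\omega_{\dim H'}$ for every flat $H'$, including a zero-dimensional one. Let $H$ attain the maximum, and put $d=\dim H$ and $\nu=Q_Hz/\omega_d$. Then $\nu\cdot z=1$, and Cauchy–Schwarz gives $\nu\cdot z'\le|z'|_{\mathcal A}$.

Suppose $\nu\cdot a_i\ne0$. Then $H$ is the orthogonal sum of the flat $H'=H\cap a_i^\perp$ and the line through $Q_Ha_i$. Hence
$$(a_i\cdot Q_Hz)^2=|Q_Ha_i|^2\big(|Q_Hz|^2-|Q_{H'}z|^2\big)\ge\gamma^2(\omega_d-\omega_{d-1})=5(1-q)q^d\ge4q^d.$$
On the other hand, $|z-Q_Hz|^2\le\omega_K-\omega_d\le q^d$. Since $a_i\cdot Q_Hz$ has the sign of $\nu\cdot a_i$, we get $\operatorname{sign}(\nu\cdot a_i)\,a_i\cdot z\ge q^{d/2}$. Take $\theta=q^{K/2}$. ∎

**Lemma A.2.** *There is $C_0$, depending only on $\mathcal A$ and equal to $1$ when $K=1$, with the following property. If $z\in\mathbb R^K$ and each $c_{v,i}$ is a nonnegative multiple of $a_i\cdot z$, then*
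$$\sum_{v,i}|c_{v,i}|\le C_0\Big|\sum_{v,i}c_{v,i}a_i\Big| .$$

*Proof.* Only finitely many patterns $(\operatorname{sign}(a_i\cdot z))_i$ occur. For each, fix a vector $z'$ with that pattern, scaled so that every nonzero $|a_i\cdot z'|$ is at least $1$. Then $\sum|c_{v,i}|\le z'\cdot\sum c_{v,i}a_i$. Take $C_0=\max|z'|$. For $K=1$ use $z'\in\{0,\pm1\}$. ∎

For a maximal monotone graph $\beta$, a value $\alpha\in\beta(s_0)$ and $\lambda>0$, let $\phi^\lambda(s)$ be the Yosida approximation of $\beta$ evaluated at $s+\lambda\alpha$ (see [4]). It is nondecreasing and $1/\lambda$-Lipschitz, and
$$\phi^\lambda(s)\in\beta\big(s-\lambda(\phi^\lambda(s)-\alpha)\big),\qquad\phi^\lambda(s_0)=\alpha. \tag{15}$$

**Lemma A.3.** *Suppose $S_v(z_0)\ne\emptyset$ for some $z_0$. Then for every $\tau>0$, the resolvent $(I+\tau S_v)^{-1}$ is a nonexpansive map defined on all of $\mathbb R^K$.*

*Proof.* Monotonicity gives uniqueness and nonexpansiveness. For existence, choose $\alpha_i\in\beta_{v,i}(a_i\cdot z_0)$ and form $\phi_i^\lambda$ as in (15). The equation
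$$y+\tau\sum_i\phi_i^\lambda(a_i\cdot y)a_i=z$$
is the optimality condition of a strongly convex $C^1$ function, so it has a solution $y^\lambda$. Monotonicity gives $|y^\lambda-z_0|\le|z-z_0-\tau\sum_i\alpha_ia_i|$.

Each $\phi_i^\lambda(a_i\cdot y^\lambda)-\alpha_i$ is a nonnegative multiple of $a_i\cdot(y^\lambda-z_0)$. By the equation and Lemma A.2, these numbers are bounded uniformly in $\lambda$. Pass to a convergent subsequence as $\lambda\to0$, and use (15) and the closedness of the graphs. ∎

## B Proofs of the theorems

### B.1 Proof of Theorem 1

Since a solution exists, each $S_v$ is nonempty somewhere. By (7), $\tau_vL_v\le1/7$. Lemma A.3 and the contraction principle in $\mathcal X$ show that (5) has a unique solution.

We may assume $\delta<\infty$. Fix $n$, write $Y_v=Y_v^n$, and define
$$E_v=\max\Big\{\frac\delta\theta,\ \sup_{x\sim x'}|y_v(x)-Y_v(x')|_{\mathcal A}\Big\},\qquad\bar E=\max_{0\le v\le V}E_v<\infty .$$

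*Step 1: the layer operators.* For $x\sim x'$ put
$$g=F_v^n(y_0,\dots,y_v)(x)-\langle F_v(s;u(s))\rangle_n(x').$$
We have $\|y_w-u(t^n)\|\le\bar E+\delta$, and $\|u(t^n)-u(s)\|\le\delta$ for $s\in I_n$. Replace the arguments of both terms of $g$ by $u(t^n)$. Since $\delta\le\bar E$, this gives
$$|g|\le3L_v\bar E+\rho_v^n. \tag{16}$$

*Step 2: one node.* We claim that
$$E_v\le\sum_{w<v}p_{vw}E_w+\mu\tau_v\big(3L_v\bar E+\rho_v^n\big). \tag{17}$$
The right side is at least $\delta/\theta$. So it suffices to consider $x\sim x'$ for which $e=y_v(x)-Y_v(x')$ satisfies $|e|_{\mathcal A}>\delta/\theta$.

Let $\zeta_i\in\beta_{v,i}(a_i\cdot y_v(x))$ be the values that realize (5) at $x$. Subtracting (6) at $x'$ gives
$$e=e'+\tau_vg-\tau_v\sum_i\langle\zeta_i-\xi_{v,i}(x',s)\rangle_n\,a_i, \tag{18}$$
where
$$e'=P_v\Big(\sum_wp_{vw}y_w\Big)(x)-\sum_wp_{vw}Y_w(x').$$
The definition of a transfer operator and the convexity of the norm give $|e'|_{\mathcal A}\le\sum_wp_{vw}E_w$.

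Take the vector $\nu$ associated with $e$ in Lemma A.1. If $\nu\cdot a_i>0$, then (14) gives $a_i\cdot e>\delta$. Therefore
$$a_i\cdot y_v(x)>a_i\cdot Y_v(x')+\delta\ge a_i\cdot u(x',s)\qquad\text{for all }s\in I_n .$$
Monotonicity of $\beta_{v,i}$ yields $\zeta_i\ge\xi_{v,i}(x',s)$ for almost every $s\in I_n$. If $\nu\cdot a_i<0$, the symmetric argument gives $\zeta_i\le\xi_{v,i}(x',s)$. In all cases,
$$(\nu\cdot a_i)\,\langle\zeta_i-\xi_{v,i}(x',s)\rangle_n\ge0 .$$
Taking the inner product of (18) with $\nu$ gives $|e|_{\mathcal A}\le|e'|_{\mathcal A}+\mu\tau_v|g|$. With (16), this proves (17).

*Step 3: one time step.* By (3) and (17),
$$E_v\le E_0+\mu\Delta t\sum_{w=1}^v\frac{\pi_{vw}}{\pi_w}\big(3L_w\bar E+\rho_w^n\big). \tag{19}$$
Write $\rho^n=|(\rho_v^n)_v|_\pi$. Since $6\mu<7$, condition (7) implies $3\mu\Delta t|(L_v)_v|_\pi\le1/2$. Maximizing (19) over $v$ gives
$$\bar E\le2E_0+2\mu\Delta t\rho^n .$$
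Now take $v=V$ in (19), where $\pi_{Vw}=\pi_w$. Using also $3\mu L\Delta t\le1/2$, we obtain
$$E_V\le E_0+3\mu L\Delta t\,\bar E+\mu\Delta t\rho^n\le(1+7L\Delta t)E_0+3\Delta t\rho^n .$$

*Step 4: iteration.* Since $y_V=u^{n+1}$ and $Y_V=u(t^{n+1})$, the number $E_V$ of step $n$ equals the number $E_0$ of step $n+1$. Initially,
$$E_0\le\delta/\theta+\mu\sup_{x\sim x'}|u^0(x)-u_0(x')|.$$
Iterating the last inequality of Step 3 proves (8). ∎

### B.2 Proof of Theorem 2

*Uniqueness.* For two solutions, pointwise monotonicity and Gronwall's inequality give
$$\|u(t)-\tilde u(t)\|\le e^{Lt}\|u(0)-\tilde u(0)\|. \tag{20}$$

*Regularization.* At each $x$, replace $\beta_{v,i}$ by the function $\phi_{v,i}^\lambda$ of (15), built from $\alpha_{v,i}(x)$. This gives a globally Lipschitz differential equation in $\mathcal X$, with solution $u^\lambda$. Put
$$\xi_{v,i}^\lambda=\phi_{v,i}^\lambda(a_i\cdot u^\lambda),\qquad\psi=\sum_{v,i}(\xi_{v,i}^\lambda-\alpha_{v,i})a_i,\qquad g=F(t;u^\lambda)-\alpha .$$
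Then $u_t^\lambda=g-\psi$ and $\psi\cdot(u^\lambda-u_0)\ge0$. Hence $\|u^\lambda(t)-u_0\|\le\int_0^t\|g\|\,ds$, and Gronwall's inequality gives
$$\|g(t)\|\le M+L\|u^\lambda(t)-u_0\|\le Me^{Lt}. \tag{21}$$

*The multipliers.* Let $G_\lambda=\sup_t\|g(t)\|$ and fix $x$. The functions $\phi_{v,i}^\lambda$ are nondecreasing and Lipschitz. So for almost every $t$ there are numbers $m_i\ge0$ with
$$\psi_t=\sum_im_i\,\big(a_i\cdot(g-\psi)\big)\,a_i .$$
Consider such a time at which $|\psi|_{\mathcal A}$ is differentiable and exceeds $G_\lambda/\theta$. Let $\nu$ be associated with $\psi(t)$ by Lemma A.1. The function $s\mapsto|\psi(s)|_{\mathcal A}-\nu\cdot\psi(s)$ has a minimum at $s=t$. Therefore
$$\frac d{dt}|\psi|_{\mathcal A}=\sum_im_i\,(\nu\cdot a_i)\,a_i\cdot(g-\psi)\le0$$
by (14). Since $\psi(0)=0$, we conclude that $|\psi|\le G_\lambda/\theta$. Lemma A.2 with $z=u^\lambda-u_0$ now gives
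$$\sum_{v,i}|\xi_{v,i}^\lambda-\alpha_{v,i}|\le C_{\mathcal A}G_\lambda,\qquad C_{\mathcal A}=C_0/\theta. \tag{22}$$

*The limit.* By (15), (21), (22) and monotonicity,
$$\sum_{v,i}(\xi_{v,i}^\lambda-\xi_{v,i}^{\lambda'})\,a_i\cdot(u^\lambda-u^{\lambda'})\ge-C(\lambda+\lambda'),$$
with $C$ independent of $x,t,\lambda,\lambda'$. It follows that
$$\tfrac12\|u^\lambda(t)-u^{\lambda'}(t)\|^2\le C(\lambda+\lambda')t+L\int_0^t\|u^\lambda-u^{\lambda'}\|^2\,ds .$$
Thus $u^\lambda$ converges in $C([0,T];\mathcal X)$ to some $u$.

For each $x$, a subsequence of the multipliers converges weakly in $L^2(0,T)$. The arguments of the graphs in (15) converge uniformly to $a_i\cdot u(x,\cdot)$. The operator induced in $L^2(0,T)$ by a maximal monotone graph is maximal monotone, hence closed under strong–weak limits [4, Chapter II]. So $u$ solves (1). The convex bound (22) passes to the weak limit and gives (9).

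*The error.* By (9) and (21), $\sum_v|r_v|\le(1+C_{\mathcal A})Me^{LT}$. By (3) and (6),
$$Y_v^n-u(t^n)=\Delta t\sum_{w=1}^v\frac{\pi_{vw}}{\pi_w}\langle r_w\rangle_n. \tag{23}$$
Together with (2), this gives $\delta\le2(1+C_{\mathcal A})Me^{LT}\Delta t/\min_v\pi_v$. Theorem 1 yields (10). ∎

### B.3 Proof of Theorem 3

Take $L_v=B_v$ for $v<V$ and $L_V=B_V+2\eta$. By (4), $L\le|(L_v)_v|_\pi\le B$, so (7) holds. For $[0,1]$-valued arguments we also have $\|F_v\|\le L_v$.

We first show that (11) has a solution whose multiplier $\xi\in\beta^\varepsilon(u)$ satisfies
$$\langle|\xi(x,s)|\rangle_n\le B+2\Lambda\qquad\text{for all }x,n. \tag{24}$$

If $\|\beta^\varepsilon(u_0)\|<\infty$, apply Theorem 2(i) with the single graph $\beta^\varepsilon$, taking $\alpha=0$ when $\varepsilon=0$. It gives a solution with $|\xi|\le B+2\|\beta^\varepsilon(u_0)\|$.

Now let $\varepsilon>0$, and suppose first that $u_0$ is bounded away from $0$ and $1$. The function $\chi=\xi/\varepsilon$ satisfies
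$$\chi_t=(2+e^\chi+e^{-\chi})(F-\varepsilon\chi),\qquad|F|\le B .$$
Wherever $\varepsilon\chi>B+\varepsilon$, we have $(e^{-\chi})_t\ge\varepsilon$. So if $\varepsilon\chi(t)>B+\varepsilon$, the same inequality held on all of $[0,t]$, and $e^{-\chi(t)}\ge\varepsilon t$. The same reasoning applies to $-\chi$. Hence
$$|\xi(x,t)|\le B+\varepsilon+\varepsilon\ln^+\frac1{\varepsilon t}. \tag{25}$$

For general $u_0$, clip its values to $[1/k,1-1/k]$. By (20), the resulting solutions converge uniformly as $k\to\infty$. By (25), the limit lies in $(0,1)$ for $t>0$. Dominated convergence shows that it solves (11) and satisfies (25). Uniqueness follows from (20).

Since $\varepsilon\Delta t\le1$, the mean of the right side of (25) over any $I_n$ is at most $B+\varepsilon(2+\ln\frac1{\varepsilon\Delta t})$. Combining the two bounds on $\xi$ proves (24).

Give node $v$ the multiplier $\pi_v\xi/\kappa$. A walk meets each layer at most once, so $\sum_{w\ge1}\pi_{vw}\le D$, and in particular $\kappa\le D$. From (2), (23) and (24),
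$$\delta\le2\Delta t\Big(B+\frac D\kappa(B+2\Lambda)\Big)\le4\frac D\kappa(B+\Lambda)\Delta t. \tag{26}$$
Apply Theorem 1 with $\theta=1$ and $\rho=0$. ∎

### B.4 Proof of Theorem 4

(i) Both pooling operators and all $\Pi_j$ are nonexpansive transfer operators. The constants $L_v$ and the bound (26) are therefore unchanged, and it remains to estimate $\rho$.

At two points $x\sim x'$, the solution obeys scalar equations with the same graph and with forcings that differ by at most $Rh$. Monotonicity gives $\operatorname{osc}u(t)\le(1+T)Rh$.

Pooling changes $u(t^n)$ by at most $\operatorname{osc}u(t^n)$. Also, $|\Pi_jf(x)-f(x')|\le\operatorname{osc}f$ whenever $x\sim x'$. Hence
$$\rho_v^n\le L_v(1+T)Rh+R_vh,$$
and so
$$\rho\le Rh+T\big(B(1+T)Rh+Rh\big)=(1+T)(1+BT)Rh .$$
Theorem 1 gives the claim.

(ii) All stages take values in $[0,1]$, so $\operatorname{osc}F_v^n\le2L_v$. Neither a transfer operator nor a pointwise nonexpansive resolvent increases the oscillation. Thus
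$$\operatorname{osc}y_v\le\sum_{w<v}p_{vw}\operatorname{osc}y_w+2\tau_vL_v .$$
On level $J$ we have $\operatorname{osc}y_v=0$.

Expand the inequality along the walk from $V$, stopping when it reaches level $J$. This happens with probability $2^{1-J}$. The stopped walk visits $w$ with probability at most $\pi_w$. Therefore
$$\operatorname{osc}u^{n+1}\le(1-2^{1-J})\operatorname{osc}u^n+2B\Delta t .$$
It follows that $\operatorname{osc}u^N\le(1-2^{1-J})^N+2^JB\Delta t$. Finally, $\operatorname{osc}u(T)\le\operatorname{osc}u^N+2\|u^N-u(T)\|$. ∎

### B.5 Proof of Theorem 5

*Lifting to the finest grid.* Within one time step define
$$d_1=0,\qquad d_{j+1}=d_j+\bar y^j-\Pi_{j+1}\bar y^j,\qquad\tilde y_v=y_v+d_{j(v)} .$$
Since $\Pi_jd_j=0$, we have $y_v=\Pi_{j(v)}\tilde y_v$. At a change of level,
$$\Pi_{j+1}\bar y^j+d_{j+1}=\bar y^j+d_j,\qquad\big(\bar z^{j+1}+\bar y^j-\Pi_{j+1}\bar y^j\big)+d_j=\bar z^{j+1}+d_{j+1}.$$
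So the starting value of every node $v$, plus $d_{j(v)}$, equals $\sum_wp_{vw}\tilde y_w$. The lifted stages therefore satisfy Algorithm 1 for (13), without transfer operators and with $\rho=0$. The input and output are unchanged because $d_1=0$.

*Reduction to (1).* Regard the $K=4^{J-1}$ pixels of each coarsest cell as one vector. For every dyadic subcell $C$, containing $m$ pixels, take the direction $a_C=\mathbf 1_C/\sqrt m$. If $C$ belongs to level $j(v)$, use the graph
$$\beta_{v,C}(s)=\sqrt m\,\frac{\pi_v}\kappa\,\beta^\varepsilon(s/\sqrt m).$$
Otherwise use the zero graph. Then (13) has the form (1), with a set of directions that depends only on $J$. The regrouping multiplies norms and Lipschitz constants by at most $\sqrt K=2^{J-1}$, so (7) holds.

*The stage deviation.* Let $\kappa_j$ be the sum of $\pi_v$ over the nodes $v\ge1$ on level $j$. The graphs on one level are proportional, so we merge them and apply Theorem 2(i). This is possible because $|\beta^\varepsilon(\Pi_ju_0)|\le\|\beta^\varepsilon(u_0)\|$, with the selection $0$ when $\varepsilon=0$.

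The level-one graphs keep $u$ in $[0,1]$, so the layer operators are bounded by $L_v$ in the maximum norm. By (9), the merged multipliers are bounded by $C_J(B+\|\beta^\varepsilon(u_0)\|)$.

Give node $v$ the fraction $\pi_v/\kappa_{j(v)}$ of the multiplier of its level. If level $j$ has $D_j$ layers, then $\kappa_j\ge2^{-j}D_j$. By (4),
$$\big|(\pi_v/\kappa_{j(v)})_v\big|_\pi\le\sum_jD_j/\kappa_j\le2^{J+1}.$$
Now (2) and (23) give $\delta\le C_J'(B+\|\beta^\varepsilon(u_0)\|)\Delta t$, and Theorem 1 applies. ∎

### B.6 Proof of Theorem 6

In (i) and (ii), $\Omega$ is one point and $u^0=u_0=0$. The solution is $u\equiv0$, with zero multipliers.

(i) Here $Y_v=\Delta t\sum_w\pi_{vw}f_w/\pi_w$ and $Y_V=0$. The first node with $f_v\ne0$ has $Y_v\ne0$, so $\delta=\max_v|Y_v|$ is a fixed positive multiple of $\Delta t$.

By symmetry, assume $Y_{v_*}=-\delta$ at some node $v_*$. Take $S_{v_*}=\partial\iota_{[0,\infty)}$ and all other $S_v=0$. If $0\le u^n\le\delta$, the value entering the ReLU is $u^n-\delta$, and the ReLU adds $\delta-u^n$. By (3),
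$$u^{n+1}=u^n+\pi_{v_*}(\delta-u^n).$$
Hence $u^N=\delta\big(1-(1-\pi_{v_*})^N\big)$.

(ii) Let $p_{10}=p_{21}=1$, $F_1=-a_1$, $F_2=a_1$ and $S_v(z)=\partial\iota_{\{0\}}(a_v\cdot z)\,a_v$. The resolvents are the orthogonal projections $Q_v$ onto $a_v^\perp$, so
$$u^{n+1}=Q_2Q_1u^n+\Delta t\,Q_2a_1 .$$
The unit vector $e=Q_2a_1/\sin\vartheta$ satisfies $Q_2Q_1e=\cos^2\vartheta\,e$. Therefore $u^N=\Delta t\sin\vartheta\sum_{n<N}\cos^{2n}\vartheta\;e$, which gives the formula.

(iii) All channels of a layer coincide, and $\kappa=D$. Each layer is thus an implicit Euler step of size $k=\Delta t/D$ for
$$u'=g(u):=\ln\frac{1-u}u,\qquad u(0)=0 .$$
Denote the Euler iterates by $z_m$, so that $u^n=z_{Dn}$. Both $u$ and $z_m$ increase and stay below $1/2$. Put $\ell=\ln(1/k)$, and let $\bar m$ be the largest multiple of $D$ not exceeding $k^{-1/2}$.

Since $g(z)\le1/z$, we have $u(t)\le\sqrt{2t}$. For small $k$ and $0<t\le\sqrt k$, it follows that $g(u)\ge\ell/5$ and
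$$\frac d{dt}\,\frac u{g(u)}=1+\frac1{(1-u)g(u)}\le2 .$$
Hence $-u''=g(u)/(u(1-u))\ge1/(2t)$ on this interval.

For $1\le m\le\bar m$, the errors $e_m=u(mk)-z_m$ satisfy
$$(1+k\lambda_m)e_m=e_{m-1}+\int_{(m-1)k}^{mk}\big(u'(s)-u'(mk)\big)\,ds\ge e_{m-1}+\frac k{4m}.$$
Here $\lambda_m$ is a value of $-g'$ between $z_m$ and $u(mk)$. In particular $e_m\ge0$, and so $\lambda_m\le2/z_m$.

The Euler increments decrease, which gives $z_m\ge mk\,g(z_m)\ge mk\ell/5$. Consequently, for small $k$,
$$\sum_{m\le\bar m}k\lambda_m\le\frac{10}\ell\Big(1+\frac\ell2\Big)\le6 .$$
Solving the recursion gives $e_{\bar m}\ge\frac14e^{-6}k\ln\bar m$. Since $\bar m$ is a multiple of $D$, this is the error at one of the times $t^n$. Finally, $\ln\bar m\ge\ell/3$ for small $k$. ∎
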